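\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\bibpunct{(}{)}{;}{a}{}{,}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\hZ}{\widehat{\bm Z}}
\newcommand{\hz}{\widehat{\bm z}}
\newcommand{\hS}{\widehat\Sigma}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bfseries Graph-Selection Consistency for Nonparanormal\\[0.25em]
Bayesian Directed Acyclic Graphs:\\[0.25em]
A Short Deterministic Proof}\\[1em]
Claude. Autonomous unpublished manuscript
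\end{center}

\begin{abstract}
\noindent\textbf{Summary.}
\citet{na} learn a directed acyclic graph (DAG) from non-Gaussian data by fitting a
Gaussian model to normal scores, with a Gamma or an Inverse-Gamma prior on the
innovation variances. Their main theorem says that the posterior probability of the
true graph tends to one when the dimension $p$ grows with $\log p=o(n)$, and it
bounds the posterior odds of every other graph. We give a short deterministic proof.
Under either prior the log node score is within a constant of the Bayesian
information criterion, and one completion of a square compares the true parent set
with all its competitors. The proof needs no Bessel functions and never analyses the
latent Gaussian sample. It gives consistency with an explicit rate and under a weaker
beta-min condition. Counterexamples show that the original statement needs two
qualifications. The assumption $p\to\infty$, which the original proof uses, cannot be
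dropped. Also, the constant $(8\kappa^2)^{-1}$ in the odds bound can fail for graphs
that exchange several parents of one node. We prove the bound for every graph with a
corrected constant, which is at least the original one whenever the eigenvalue
condition covers the true and candidate parents together.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian procedure for learning a directed acyclic graph (DAG) is strongly selection
consistent if the posterior mass of the true graph converges to one in probability.
For Gaussian data with a known ordering, this property was established in high
dimensions by \citet{cao} and, under weaker conditions and another prior, by
\citet{lee}. In the nonparanormal family of \citet{liu}, where the variables become
Gaussian only after unknown monotone transformations, consistent frequentist
procedures were given by \citet{harris} and \citet{nandy}. \citet{na}, henceforth NA,
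proposed a Bayesian procedure based on normal scores. Their main result, Theorem~6,
asserts its strong selection consistency. We know of no proof other than theirs; the
companion paper \citep{nb} treats a different posterior.

Two features of the procedure make that proof long. The first is that the Gamma prior
is not conjugate. NA evaluate the node score as a Bessel function, express its
derivative as a posterior precision, and control the latter by a large-order
expansion. For selection, however, the score is needed only up to a bounded factor.
A change of variable shows that such a factor is all that the variance prior
contributes.

The second feature is that the normal scores are not Gaussian. NA first treat over- and
under-selection for the latent sample and then transfer the conclusions by a
propagation theorem. That theorem is too coarse for spurious edges, so a further
perturbation argument for partial correlations follows. We instead expand the
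empirical residual variance around the true regression coefficients. The linear term
is small and the quadratic term is positive definite. The resulting inequality covers
parent sets with missing elements, spurious elements, or both.

These tools are classical, and our contribution is to show that they suffice here.
The approximation of a marginal likelihood by an information criterion is due to
\citet{schwarz}; see \citet{chen} and \citet{foygel} for large model spaces. The
expansion around the truth is the basic inequality of sparse regression
\citep{bickel,rigollet}, and our bound on its linear term is the one used for copula
regression by \citet{cai}. The closest argument for DAGs is that of \citet{cao}. We
follow it in working node by node on an event where the covariance estimate is
entrywise accurate, but it then divides the parent sets among five lemmas.

This paper makes three contributions. (i) We prove selection consistency and the odds
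bound from two short lemmas, using no result of NA (Theorem~\ref{thm:main}). (ii) The
same proof gives a rate and weakens the beta-min condition. (iii) We show that NA's
theorem, read to the letter, is false in two respects
(Proposition~\ref{prop:counter}), which accounts for the two qualifications in our
version.

Sections~\ref{sec:model} and~\ref{sec:prior} recall the model and the posterior.
Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} comments on
their scope. Appendix~\ref{app:main} holds the entire proof of the theorem.
Appendix~\ref{app:counter} holds the counterexamples, which that proof does not use.

\section{The nonparanormal DAG model}
\label{sec:model}

We observe $n$ independent copies of $(X_1,\dots,X_p)$. For some strictly increasing
differentiable functions $f_j$, the variables $Z_j=f_j(X_j)$ are jointly
$N_p(\bm0,\Sigma)$, with $\Sigma$ a correlation matrix. In the known ordering
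$1,\dots,p$, write
\begin{equation}
Z_j=\sum_{k<j}L_{jk}Z_k+\xi_j,\qquad \xi_j\sim N(0,D_{jj}),
\label{eq:sem}
\end{equation}
where $\xi_j$ is independent of $Z_1,\dots,Z_{j-1}$. The true graph $\cD_0$ contains
the edge $k\to j$ exactly when $L_{jk}\ne0$. Its largest in-degree is $s_0$, and
$\beta_{\min}$ is the smallest nonzero $|L_{jk}|$. Graphs are identified with their
edge sets. If $\cD_0$ is empty, terms and conditions involving $\beta_{\min}$ are
omitted.

The procedure sees the data through the Winsorized normal scores of \citet{liu}. With
$\widehat F_j$ the empirical distribution function of the $j$th variable and
$\delta_n=(4n^{1/4}\sqrt{\pi\log n})^{-1}$, these are
\begin{equation}
\widehat Z_{ij}=H\{\widehat F_j(X_{ij})\},\qquad
H(x)=\Phi^{-1}\big[\min\{1-\delta_n,\max(\delta_n,x)\}\big].
\label{eq:scores}
\end{equation}
They form an $n\times p$ matrix $\hZ$ with columns $\hz_j$ and column submatrices
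$\hZ_S$. Put $\hS=n^{-1}\hZ^\top\hZ$.

\section{Priors and node scores}
\label{sec:prior}

The innovation variance has one of the two prior densities
\[
\pi_{\mathrm{NG}}(D)\propto D^{a-1}e^{-bD},\qquad
\pi_{\mathrm{NIG}}(D)\propto D^{-a_0-1}e^{-b_0/D},
\]
and $\pi_\bullet$ stands for either. The score of node $j$ with parent set
$S\subseteq\{1,\dots,j-1\}$ is
\begin{equation}
m(j,S)=\int_0^\infty\!\!\int_{\R^{|S|}}
N_n(\hz_j;\hZ_S\bm\gamma,DI)\,N_{|S|}(\bm\gamma;\bm0,\tau^2DI)\,
\pi_\bullet(D)\,d\bm\gamma\,dD .
\label{eq:score}
\end{equation}
The hyperparameters $a,b,a_0,b_0,\tau^2$ are positive and fixed. Call a DAG
\emph{admissible} if it respects the ordering and its in-degrees are at most $s$,
the bound denoted $s_{\max}$ by NA. With prior edge probability $\theta_n$, the
posterior on admissible DAGs is
\begin{equation}
\pi(\cD\mid\hZ)\propto\Big(\frac{\theta_n}{1-\theta_n}\Big)^{|\cD|}
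\prod_{j=1}^p m\big(j,\pa_{\cD}(j)\big).
\label{eq:post}
\end{equation}

\section{Theoretical results}
\label{sec:theory}

\subsection{Graph-selection consistency}

The hypotheses are Conditions~1 and~2 of NA.

\begin{condition}[Entrywise accuracy]
\label{cond:dev}
For some $c_1,c_2>0$ and all large $n$, the event
\[
\mathcal E_n=\Big\{\max_{j,k}|\hS_{jk}-\Sigma_{jk}|\le\varepsilon\Big\},
\qquad \varepsilon=c_1\sqrt{\frac{\log p}{n}},
\]
has probability at least $1-c_2/p$.
\end{condition}

\begin{condition}[Dimension, sparsity and signal]
\label{cond:hd}
\emph{(C1)} $\log p=o(n)$, and $s$ is fixed with $s\ge s_0+1$.
\emph{(C2)} For a fixed $\kappa\ge1$, all principal submatrices of $\Sigma$ with at
most $s+1$ rows have their spectra in $[\kappa^{-1},\kappa]$.
\emph{(C3)} $\theta_n=\min\{1/2,p^{-(1+u)}\}$, where $u>1+2C_\star s^2$ is fixed.
\emph{(C4)} $\beta_{\min}^2\ge c_\beta s\sqrt{\log(p\vee n)/n}$, where
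$c_\beta>32\kappa^2(1+C_\star s)$.
\end{condition}

\begin{remark}
Two conventions come from the proof in NA's Appendix~F. First, $p\to\infty$, which
they use in its last sentence to obtain $\Prob(\mathcal E_n)\to1$. Second, $C_\star$
is a sufficiently large constant. It first appears in an upper bound (their
Theorem~5), and Step~3 of that appendix enlarges it to absorb $c_1^2$ and a squared
Lipschitz constant. For our proof any
\begin{equation}
C_\star\ge6c_1^2\kappa^3
\label{eq:Cstar}
\end{equation}
is large enough, whatever $s$ and the hyperparameters may be.
\end{remark}

Let $\lambda(U)$ be the smallest eigenvalue of $\Sigma_{UU}$, with
$\lambda(\emptyset)=1$, and set
\[
\lambda_{\cD}=\min_j\lambda\big(\pa_{\cD}(j)\cup\pa_{\cD_0}(j)\big),
\qquad \lambda_*=(2s\kappa)^{-2s}.
\]

\begin{theorem}[Strong selection consistency]
\label{thm:main}
Assume Conditions~\ref{cond:dev} and~\ref{cond:hd}, with $p\to\infty$ and $C_\star$
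as in \eqref{eq:Cstar}. Under either innovation prior, $\pi(\cD_0\mid\hZ)\to1$ in
probability. More precisely, for all large $n$, on $\mathcal E_n$,
\begin{equation}
\pi(\cD_0\mid\hZ)\ge1-\frac1{2\sqrt n},
\label{eq:cons}
\end{equation}
and, simultaneously for all admissible $\cD$,
\begin{equation}
\frac{\pi(\cD\mid\hZ)}{\pi(\cD_0\mid\hZ)}\le
\exp\Big\{-c\,n\beta_{\min}^2\,|\cD_0\setminus\cD|
-\big(\tfrac12\log n+(1+u-C_\star s^2)\log p\big)\,|\cD\setminus\cD_0|\Big\}
\label{eq:odds}
\end{equation}
with $c=\lambda_{\cD}/8\ge\lambda_*/8$. All of this remains true if \emph{(C4)} is
replaced by
\begin{equation}
n\beta_{\min}^2/\log(p\vee n)\to\infty .
\label{eq:betamin}
\end{equation}
\end{theorem}

Since $\log(p\vee n)=o(n)$, (C4) implies \eqref{eq:betamin}. Thus, given
Condition~\ref{cond:dev}, the square root in (C4) is unnecessary, although NA's
Remark~1 regards it as unavoidable.

NA state \eqref{eq:odds} with $c=(8\kappa^2)^{-1}$ and an extra factor $1+o(1)$.
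Whenever the eigenvalue bound applies to the sets $\pa_{\cD}(j)\cup\pa_{\cD_0}(j)$,
Theorem~\ref{thm:main} gives the better constant $(8\kappa)^{-1}$. Under (C2) this
includes all subgraphs and admissible supergraphs of $\cD_0$, and all admissible
graphs that miss at most one parent per node. It includes every admissible graph if
the bound is assumed up to order $s+s_0$. Consistency itself needs only (C2) as
stated.

\subsection{Necessity of the two qualifications}

The following examples show that neither the change of constant nor the assumption
$p\to\infty$ can be avoided.

\begin{proposition}[Counterexamples to the literal statement]
\label{prop:counter}
Fix either prior and any value of $C_\star$.

\emph{(a)} Let $r$ be a power of two. There are models satisfying
Conditions~\ref{cond:dev} and~\ref{cond:hd}, with $p\to\infty$, $\kappa=25$ and
$s=5r$, and a fixed admissible $\cD$, such that for every $c>4/r$ the bound
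\eqref{eq:odds} fails with probability tending to one, even with an extra factor
$1+o(1)$. For $r=2^{15}$ this applies to $c=(8\kappa^2)^{-1}$.

\emph{(b)} There is a model with $p=3$ satisfying Conditions~\ref{cond:dev}
and~\ref{cond:hd} in which $\pi(\cD_0\mid\hZ)\to0$ in probability.
\end{proposition}

In (a), a set of wrong parents predicts the sum of the true parents very well, though
it predicts none of them well individually. Eigenvalues of order $s+1$ do not detect
this, and Step~3 of NA's proof, which considers one omitted parent at a time, does not
cover it. In (b), Condition~\ref{cond:dev} is vacuous, and the truncation in
\eqref{eq:scores} creates a false partial correlation much larger than $n^{-1/2}$.

\section{Discussion}
\label{sec:disc}

The proof uses little about the prior or the data. It applies unchanged to any
variance prior for which $D\pi_\bullet(D)$ is positive, continuous and bounded on
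$(0,\infty)$, and to any matrix $\hZ$ satisfying Condition~\ref{cond:dev}. For example,
take the untruncated scores $\Phi^{-1}\{\mathrm{rank}/(n+1)\}$, scaled to unit mean
square. \citet[Corollary~2.8]{zhao} shows that they satisfy
$\max_{j,k}|\hS_{jk}-\Sigma_{jk}|\le C\sqrt{(\log p+t)/n}$ with probability at least
$1-Ce^{-t}$, for all $t\ge0$ and a universal $C$. Taking $t=\log p$ gives
Condition~\ref{cond:dev}, so for those scores Theorem~\ref{thm:main} requires only
Condition~\ref{cond:hd} and $p\to\infty$. We have not tried to optimize $\lambda_*$.
By Proposition~\ref{prop:counter}(a), any constant valid for all graphs under (C2)
must depend on $s$.

\appendix

\section{Selection consistency: proof of Theorem~\ref{thm:main}}
\label{app:main}

We work on $\mathcal E_n$ with $n$ large. Neither the threshold for $n$ nor the
constants in $O(\cdot)$ depend on the node, the parent set or the sample. Parent sets
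have at most $s$ elements, and $\bm e_j$ is the $j$th coordinate vector of $\R^p$.

\paragraph{Eigenvalue bounds.}
Let $\bm\beta_j\in\R^p$ be the $j$th row of $L$ and put $\bm w_j=\bm e_j-\bm\beta_j$.
This vector has at most $s$ nonzero entries, so \eqref{eq:sem} and (C2) give
\begin{equation}
(\Sigma\bm w_j)_k=0\quad(k<j),\qquad
\kappa^{-1}\le\kappa^{-1}\|\bm w_j\|^2\le\bm w_j^\top\Sigma\bm w_j=D_{jj}\le1 .
\label{eq:w}
\end{equation}
Let $|U|\le2s$. As a product of successive conditional variances,
$\det\Sigma_{UU}\ge\prod_{k\in U}D_{kk}\ge\kappa^{-2s}$. No eigenvalue of
$\Sigma_{UU}$ exceeds its trace $|U|$, so $\lambda(U)\ge\lambda_*$. If $\bm x$ has at
most $2s$ nonzero entries, then
$|\bm x^\top(\hS-\Sigma)\bm x|\le2s\varepsilon\|\bm x\|^2$. Since $\varepsilon\to0$,
all such $\bm x$ satisfy
\begin{equation}
\tfrac34\,\bm x^\top\Sigma\bm x\le\bm x^\top\hS\bm x\le\tfrac54\,\bm x^\top\Sigma\bm x .
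\label{eq:sandwich}
\end{equation}
For a node $j$ with parent set $S$, let $q_S$ be the minimum of
$(\bm e_j-\bm\gamma)^\top\hS(\bm e_j-\bm\gamma)$ over $\bm\gamma\in\R^p$ supported on
$S$, attained at $\bm\gamma_S$. Thus $nq_S$ is the residual sum of squares of $\hz_j$
on $\hZ_S$. By (C2) and \eqref{eq:sandwich},
\begin{equation}
\frac3{4\kappa}\big(1+\|\bm\gamma_S\|^2\big)\le q_S\le\hS_{jj}\le\frac54 .
\label{eq:q}
\end{equation}

\begin{lemma}[The score up to a constant]
\label{lem:bic}
There is a number $A_n$, depending only on $n$, such that whenever \emph{(C2)} and
\eqref{eq:sandwich} hold,
\[
\log m(j,S)=A_n-\frac n2\log q_S-\frac{|S|}2\log n+O(1).
\]
\end{lemma}

\begin{proof}
Put $Q=\min_{\bm\gamma}\{\|\hz_j-\hZ_S\bm\gamma\|^2+\tau^{-2}\|\bm\gamma\|^2\}$,
$M=\det(I+n\tau^2\hS_{SS})$ and $\psi(D)=D\pi_\bullet(D)$. The Gaussian integral over
$\bm\gamma$ in \eqref{eq:score} equals $(2\pi D)^{-n/2}M^{-1/2}e^{-Q/(2D)}$.
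Substituting $D=Q/x$ in the outer integral produces a $\chi^2_n$ density in $x$, so
\[
m(j,S)=\Gamma(n/2)\,(\pi Q)^{-n/2}\,M^{-1/2}\;\E\,\psi(Q/\chi^2_n),
\]
with $Q$ held fixed in the expectation. By \eqref{eq:q},
$nq_S\le Q\le nq_S+2\kappa\tau^{-2}$, and hence $n\log Q=n\log(nq_S)+O(1)$. By (C2) and
\eqref{eq:sandwich}, $\log M=|S|\log n+O(1)$. Finally, for both priors $\psi$ is
positive, continuous and bounded, and $Q/\chi^2_n\in[(4\kappa)^{-1},4]$ with
probability at least $1/2$. The expectation therefore lies between two positive
constants.
\end{proof}

\begin{lemma}[One inequality for all parent sets]
\label{lem:basic}
Let $S$ be any parent set for node $j$, and put $T=\pa_{\cD_0}(j)$ and
$\lambda=\lambda(S\cup T)$. Then
\[
\frac12\log\frac{q_S}{q_T}\ge
\frac\lambda5\,\beta_{\min}^2\,|T\setminus S|-\frac{16\kappa^2s^2\varepsilon^2}{3\lambda}.
\]
\end{lemma}

\begin{proof}
Write $\bm e_j-\bm\gamma_S=\bm w_j+\bm v$, where $\bm v=\bm\beta_j-\bm\gamma_S$ is
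supported on $S\cup T$. Then $\|\bm v\|_1\le\sqrt{2s}\,\|\bm v\|$, while \eqref{eq:w}
gives $\bm v^\top\Sigma\bm w_j=0$ and $\|\bm w_j\|_1\le\sqrt{s\kappa}$. By the
definition of $q_T$ and \eqref{eq:sandwich},
\begin{align*}
q_S&=\bm w_j^\top\hS\bm w_j+2\bm v^\top(\hS-\Sigma)\bm w_j+\bm v^\top\hS\bm v\\
&\ge q_T-2s\varepsilon\sqrt{2\kappa}\,\|\bm v\|+\tfrac34\lambda\|\bm v\|^2
\;\ge\;q_T+\tfrac12\lambda\|\bm v\|^2-8\kappa s^2\varepsilon^2/\lambda ,
\end{align*}
where the last step completes a square. On $T\setminus S$ the vector $\bm v$ agrees
with $\bm\beta_j$, so $\|\bm v\|^2\ge\beta_{\min}^2|T\setminus S|$. Now use
$\log(q_S/q_T)\ge(q_S-q_T)/q_S$ and the bounds $4/5\le1/q_S\le4\kappa/3$ from
\eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the odds.} By \eqref{eq:post}, the log odds of $\cD$ to $\cD_0$ is a sum
of node terms $\ell_j$. Only nodes at which $S=\pa_{\cD}(j)$ differs from
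$T=\pa_{\cD_0}(j)$ contribute. At such a node put $d_-=|T\setminus S|$,
$d_+=|S\setminus T|$ and $\lambda=\lambda(S\cup T)\ge\lambda_*$. With
$P_n=\frac12\log n+(1+u)\log p$, the two lemmas give
\[
\ell_j\le-\frac\lambda5\,n\beta_{\min}^2d_--P_nd_+
+\Big[P_nd_-+\frac{16c_1^2\kappa^2s^2}{3\lambda}\log p+O(1)\Big].
\]
If $d_-\ge1$, the bracket is $O\{\log(p\vee n)\}=o(n\beta_{\min}^2)$ by
\eqref{eq:betamin}. If $d_-=0$, then $d_+\ge1$ and $\lambda=\lambda(S)\ge\kappa^{-1}$,
so the bracket is at most $C_\star s^2\log p$ by \eqref{eq:Cstar} and $p\to\infty$.
In both cases
\[
\ell_j\le-\frac\lambda8\,n\beta_{\min}^2d_--(P_n-C_\star s^2\log p)\,d_+ ,
\]
and summing over the nodes gives \eqref{eq:odds}.

\emph{Step 2: the sum over graphs.} By \eqref{eq:betamin} and (C3), each missing or
spurious edge contributes a factor of at most $p^{-2}n^{-1/2}$ to \eqref{eq:odds}.
A graph is determined by the set of edges at which it differs from $\cD_0$, so
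\[
\frac1{\pi(\cD_0\mid\hZ)}=\sum_{\cD}\frac{\pi(\cD\mid\hZ)}{\pi(\cD_0\mid\hZ)}
\le\big(1+p^{-2}n^{-1/2}\big)^{\binom p2}\le e^{1/(2\sqrt n)} .
\]
This implies \eqref{eq:cons}, and $\Prob(\mathcal E_n)\ge1-c_2/p\to1$.
\end{proof}

\section{Counterexamples: proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Both examples use the actual scores \eqref{eq:scores}, so we begin with two facts about
them. Let $t=\Phi^{-1}(1-\delta_n)=O(\sqrt{\log n})$ and
$g(z)=H\{\Phi(z)\}=\max\{-t,\min(z,t)\}$. Write $Z_{ij}=f_j(X_{ij})$ and
$\bm z_j=(Z_{ij})_{i\le n}$, and let $Z$ be standard normal.

\begin{lemma}[Accuracy of the Winsorized scores]
\label{lem:wins}
\emph{(i)} $\E|\widehat Z_{ij}-g(Z_{ij})|=O(n^{-1/2}\log n)$.
\emph{(ii)} If $p=\lceil\exp(n^{3/4})\rceil$, then Condition~\ref{cond:dev} holds for
every $\Sigma$, with absolute constants.
\end{lemma}

\begin{proof}
(i) Put $d=\sqrt{\log n/n}$. By the Dvoretzky--Kiefer--Wolfowitz inequality
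\citep{massart}, $\widehat F_j$ is uniformly within $d$ of the true distribution
function, except with probability at most $2e^{-2nd^2}=2n^{-2}$. The variable
$\Phi(Z_{ij})$ is uniform, and $H$ increases from $-t$ to $t$. The expectation is
therefore at most
\[
\int_{\R}\{H(x+d)-H(x-d)\}\,dx+4tn^{-2}=4t(d+n^{-2}).
\]

(ii) Let $\Delta_j=\|\hz_j-\bm z_j\|$. Mills' ratio gives
$\E\{Z-g(Z)\}^2=O(\delta_n)$. Together with (i) and $|\widehat Z_{ij}|,|g|\le t$, this
yields $\E\Delta_j^2=O(n^{3/4})=O(\log p)$. As observed by \citet{zhao} for untruncated
scores, $\Delta_j$ is the distance from $\bm z_j$ to the set of permutations of a fixed
vector, here $(H(i/n))_{i\le n}$. It is thus a $1$-Lipschitz function of a standard
Gaussian vector, so $\Prob(\Delta_j>\E\Delta_j+x)\le e^{-x^2/2}$
\citep[Theorem~5.6]{blm}. Taking $x=2\sqrt{\log p}$ gives
$\max_j\Delta_j=O(\sqrt{\log p})$ with probability at least $1-1/p$. The products
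$Z_{ij}Z_{ik}$ are uniformly sub-exponential, so Bernstein's inequality and a union
bound give $\max_{j,k}|n^{-1}\bm z_j^\top\bm z_k-\Sigma_{jk}|=O(\sqrt{\log p/n})$, also
with probability at least $1-1/p$. On both events,
\[
|\hz_j^\top\hz_k-\bm z_j^\top\bm z_k|
\le\Delta_j\|\bm z_k\|+\Delta_k\|\bm z_j\|+\Delta_j\Delta_k=O(\sqrt{n\log p}),
\]
which proves (ii) with $c_2=2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}(a)]
\emph{Step 1: the model.} Let $\bm h_0,\dots,\bm h_r$ be distinct rows of the
Sylvester--Hadamard matrix of order $8r$, scaled to unit length, with $\bm h_0$ the
constant row. For $l\ge1$ the vector $\bm h_0+\bm h_l$ has $4r$ nonzero entries. Let
$V_1,\dots,V_{8r},\zeta_0,\dots,\zeta_r$ be independent standard normal variables, and
for a small $\beta>0$ put
\[
Y_l^\circ=(\bm h_0+\bm h_l)^\top\bm V+\zeta_l\quad(1\le l\le r),\qquad
W=\beta\sum_{k\le4r}V_k+\sqrt{1-4r\beta^2}\,\zeta_0 .
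\]
Let $Y_1,\dots,Y_r$ be the Gram--Schmidt orthonormalization of
$Y_1^\circ,\dots,Y_r^\circ$ in $L^2$. The latent vector is $(\bm V,\bm Y,W)$, followed
by independent standard normal variables up to dimension
$p=\lceil\exp(n^{3/4})\rceil$. The parents of $Y_l$ lie among $4r$ of the $V_k$ and
$Y_1,\dots,Y_{l-1}$, and $W$ has $4r$ parents. Thus $s_0\le5r-1$, and (C1) holds with
$s=5r$. Condition~\ref{cond:dev} holds by Lemma~\ref{lem:wins}(ii), and we choose
$\theta_n$ as in (C3).

\emph{Step 2: conditions (C2) and (C4).} The precision matrix of $\bm V$ given $\bm Y$ is
\[
I+\sum_{l=1}^r(\bm h_0+\bm h_l)(\bm h_0+\bm h_l)^\top\preceq3I+2r\,\bm h_0\bm h_0^\top ,
\]
so $\Var(\bm x^\top\bm V\mid\bm Y)\ge\{\|\bm x\|^2-(\bm h_0^\top\bm x)^2\}/3$. If
$\bm x$ has at most $s+1\le6r$ nonzero entries, then
$(\bm h_0^\top\bm x)^2\le\frac34\|\bm x\|^2$, and this variance is at least
$\|\bm x\|^2/12$. Hence a principal submatrix of order at most $s+1$ of the covariance
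of $(\bm V,\bm Y)$ has identity diagonal blocks and an off-diagonal block of norm at
most $\sqrt{11/12}<23/24$. Its spectrum lies in $[1/24,2]$. By continuity we can fix
$\beta>0$ so small that (C2) holds with $\kappa=25$, that $\beta_{\min}=\beta$, and that
$4r\beta^2\le1/2$. Then (C4) holds for large $n$.

\emph{Step 3: the competitor.} Obtain $\cD$ by replacing the parent set
$T=\{V_k:k\le4r\}$ of $W$ with $S=\{V_k:k>4r\}\cup\{Y_1,\dots,Y_r\}$, which has $s$
elements. The average of the $Y_l^\circ$ differs from $\bm h_0^\top\bm V$ by a variable
of variance $2/r$, and
\[
\sum_{k\le4r}V_k=\sqrt{8r}\,\bm h_0^\top\bm V-\sum_{k>4r}V_k .
\]
Therefore $\Var(W\mid S)\le\Var(W\mid T)+16\beta^2$, where
$\Var(W\mid T)=1-4r\beta^2\ge1/2$. On $\mathcal E_n$ the quantities $q_S$ and $q_T$
converge to these two variances. By Lemma~\ref{lem:bic} and $\log p=o(n)$, the log odds
of $\cD$ to $\cD_0$ is at least $-16n\beta^2-o(n)$. But \eqref{eq:odds} would make it at
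most $-4rc\,n\beta^2+o(1)$, which is impossible for large $n$ if $c>4/r$. Finally,
$4/2^{15}<1/5000=(8\kappa^2)^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}(b)]
Take the chain $1\to2\to3$ with $\Sigma_{jk}=2^{-|j-k|}$, let $s=2$, and choose
$\theta_n$ as in (C3). Condition~\ref{cond:dev} holds with $c_2=3$, and
Condition~\ref{cond:hd} holds for large $n$.

Let $\alpha_l$ be the coefficients of $g$ in the orthonormal Hermite basis, and put
$R(x)=\sum_l\alpha_l^2x^l$. Mehler's formula states that
$\E\,g(Z_j)g(Z_k)=R(\Sigma_{jk})$. Lemma~\ref{lem:wins}(i) and Chebyshev's inequality
then give $\hS_{jk}=R(\Sigma_{jk})+o_{\Prob}(n^{-1/3})$. Since $g(Z)\to Z$ in $L^2$, we
have $\hS\to\Sigma$ in probability, so \eqref{eq:sandwich} holds with probability
tending to one. By Lagrange's identity,
\[
R(1)R(\tfrac14)-R(\tfrac12)^2
=\sum_{k<l}\alpha_k^2\alpha_l^2\,(2^{-k}-2^{-l})^2
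\ge\frac{\alpha_1^2}{16}\,\E\{g(Z)-\alpha_1Z\}^2 .
\]
Here $\alpha_1=\E g'(Z)=1-2\delta_n$, so $\alpha_1z-g(z)\ge1/2$ for $z\ge t+1$ and large
$n$. The last expectation is thus at least $\frac14\Prob(Z\ge t+1)=n^{-1/4+o(1)}$.

The partial correlation $\widehat\rho$ of variables $1$ and $3$ given $2$, computed from
$\hS$, has numerator $\hS_{22}\hS_{13}-\hS_{12}\hS_{23}$ and a denominator tending to
$3/4$. Hence $\widehat\rho\ge n^{-1/3}$ with probability tending to one. At node $3$ we
have $q_{\{1,2\}}=q_{\{2\}}(1-\widehat\rho^{\,2})$. By Lemma~\ref{lem:bic}, adding the
edge $1\to3$ then raises the log posterior by at least $\frac12n^{1/3}-O(\log n)$, so
$\pi(\cD_0\mid\hZ)\to0$ in probability.
\end{proof}

\end{document}
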